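\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EG}[1]{\mathbb{E}[G(#1)]}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Optimal Lower Bounds on Guessing Entropy From Shannon Entropy and the Smallest Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known refinements of the inequality $\mathbb{E}[G]\ge 2^H/e+1/2$ by the smallest probability $p_n$ of a finite distribution gain less than one guess. We show that $2^H/e$ is the first term of a positive series, with Cayley's tree numbers as coefficients, whose whole sum may take its place. The new bound is always within $e/2$ guesses of the best possible bound in terms of $H$ and $p_n$, and within $O(2^{-H})$ when $p_n2^H$ is bounded away from $1$. We extend the inequality to R\'enyi entropies, determine the exact optimum when the support size is also known, and illustrate the gain on a model of a 16-byte key.
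\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} attacker who tries the values of a secret with distribution $\bp=(p_1,\dots,p_n)$, $p_1\ge\dots\ge p_n>0$, in the best order needs on average $\EG{\bp}=\sum_i ip_i$ trials. This number is the guessing entropy. All distributions below are finite, positive and descending, and $H=H(\bp)$ is the Shannon entropy in bits. Massey~\cite{massey} proved that $\EG{\bp}\ge 2^{H-2}+1$ if $H\ge2$, and Rioul~\cite{rioul} that, for every $H$,
\begin{equation}
\EG{\bp}\ge \frac{2^{H}}{e}+\frac12. \label{eq:rioul}
\end{equation}

Popescu and Choudary~\cite{pc}, and then T\u{a}n\u{a}sescu and Popescu~\cite{tp}, sharpened Massey's inequality by means of the smallest probability $p_n$. Our starting point is the paper of T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu~\cite{tcrp}. It shows that \eqref{eq:rioul} is asymptotically the best bound of the form $ab^H+c$, and that for $H\ge1$
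\begin{equation}
\EG{\bp}\ge\frac12+\sup_{0\le a\le\frac12}\Bigl\{\frac1e2^{H+\frac{h_2(a)}{1-a}p_n}-\frac{a\,p_n}{1-a}\Bigr\},\label{eq:tcrp}
\end{equation}
where $h_2$ is the binary entropy. A second line of work uses the support size $n$ instead of $p_n$. It includes Arikan's inequality~\cite{arikan} for the R\'enyi entropy of order $1/2$,
\begin{equation}
\EG{\bp}\ge \frac{2^{H_{1/2}(\bp)}}{1+\ln n},\label{eq:arikan}
\end{equation}
and the bounds of Sason and Verd\'u~\cite{sv}. B\'eguinot and Rioul~\cite{br} found the optimal bound given $n$ and one Shannon or R\'enyi entropy. To our knowledge the corresponding problem for $p_n$ has remained open, even to leading order.

In this paper we solve that problem up to a bounded additive error. Theorem~\ref{thm:main} states that every distribution satisfies
\begin{align}
\EG{\bp}&\ge\frac12+\sum_{k\ge1}\frac{k^{k-2}}{k!}\,p_n^{k-1}\Bigl(\frac{2^H}{e}\Bigr)^{k}\label{eq:series}\\
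&=\frac12+\frac{2^H}{e}+\frac{p_n4^H}{2e^2}+\frac{p_n^2\,8^H}{2e^3}+\cdots.\nonumber
\end{align}
This is strictly stronger than \eqref{eq:tcrp}. For fixed $p_n2^H$ its gain over \eqref{eq:rioul} is proportional to $2^H$, whereas that of \eqref{eq:tcrp} never exceeds $2/e$. By Theorem~\ref{thm:opt}, no bound depending only on $H$ and $p_n$ can beat \eqref{eq:series} by $e/2$ guesses at any distribution, and every coefficient of the series is optimal. We then treat all R\'enyi orders $0<\alpha<\infty$ (Theorem~\ref{thm:renyi}). We also give the exact optimum when $n$ and $p_n$ are both known (Theorem~\ref{thm:exact}), which refines the guessing entropy bound of~\cite{br}. Finally we apply the results to side-channel evaluation.

\section{The New Massey-Like Inequality}
In this section we prove \eqref{eq:series} and sum the series. Since $H\le\log_2(1/p_n)$, the number $x=p_n2^H$ lies in $(0,1]$, and it equals $1$ only for uniform distributions. For $x\in(0,1]$ let $t=t(x)\in(0,1]$ be the unique solution of
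\begin{equation}
te^{1-t}=x.\label{eq:t}
\end{equation}
For $0<\delta\le 2^{-H}$ put
\[
\Phi(H,\delta)=\frac12+\kappa(\delta2^H)\,2^H,\qquad \kappa(x)=\Bigl(1-\frac t2\Bigr)e^{t-1}.
\]
The factor $\kappa$ increases from $\kappa(0^+)=1/e$ to $\kappa(1)=1/2$. Integrals without limits are over $s\in(0,1)$.

\begin{theorem}\label{thm:main}
Every distribution $\bp$ satisfies
\begin{equation}
\EG{\bp}\ge\Phi(H(\bp),p_n),\label{eq:main}
\end{equation}
with equality if and only if $\bp$ is uniform. Moreover, with $t=t(\delta2^H)$,
\begin{align}
\Phi(H,\delta)-\frac12&=\max_{0\le v\le1}\Bigl\{e^{v-1}2^H-\frac{v^2}{2\delta}\Bigr\}=\frac{t-t^2/2}{\delta}\label{eq:var}\\
&=\sum_{k\ge1}\frac{k^{k-2}}{k!}\,\delta^{k-1}\Bigl(\frac{2^H}{e}\Bigr)^k.\label{eq:cayley}
\end{align}
\end{theorem}
\begin{proof}
Let $s_i=\sum_{j>i}p_j$, and define $g(s)=1/p_i$ on the interval $(s_i,s_{i-1}]$, which has length $p_i$. Then $g\le1/p_n$, $\exp\int\ln g=2^H$, and
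\[
\int sg=\sum_{i=1}^n\frac{s_{i-1}+s_i}{2}=\EG{\bp}-\frac12 .
\]
For $v\in[0,1]$ let $w_v(s)=\max(s,v)$. The function $w_v(s)-s$ is nonnegative with integral $v^2/2$, so
\begin{equation}
\EG{\bp}-\frac12+\frac{v^2}{2p_n}\ge\int w_vg.\label{eq:key}
\end{equation}
As $\int\ln w_v=v-1$, Jensen's inequality gives
\[
\int w_vg\ge\exp\int\ln(w_vg)=e^{v-1}2^H .
\]
The expression maximized in \eqref{eq:var} has derivative $e^{v-1}(\delta2^H-ve^{1-v})/\delta$. Its maximum is thus at $v=t$, where $e^{t-1}2^H=t/\delta$. This proves \eqref{eq:var} and \eqref{eq:main}.

Equality requires $w_tg$ to be constant almost everywhere. Since $g$ is a step function, this forces $t=1$, so that $\bp$ is uniform. For a uniform distribution both sides equal $(n+1)/2$.

Finally, $t=T(\delta2^H/e)$, where
\[
T(y)=\sum_{k\ge1}\frac{k^{k-1}}{k!}y^k,\qquad 0\le y\le\frac1e,
\]
is the tree function, the solution in $[0,1]$ of $Te^{-T}=y$~\cite{lambert}. Differentiating this equation gives $(T-T^2/2)'=T/y$. Termwise integration yields the classical identity $T-T^2/2=\sum_kk^{k-2}y^k/k!$, which is \eqref{eq:cayley}.
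\end{proof}

The function $g$ is the reciprocal of Massey's staircase density, used in~\cite{rioul}, read as a function of the tail probability. Writing an entropy in this variable is a known device, see Vasicek~\cite{vasicek}. The choice $v=0$ gives \eqref{eq:rioul}, and the gain comes from flattening the weight $s$ on $(0,v)$.

\begin{corollary}
For every distribution with $n\ge2$, $\Phi(H,p_n)$ is strictly larger than the right side of \eqref{eq:tcrp}.
\end{corollary}
\begin{proof}
Tops{\o}e's bound~\cite{topsoe} $h_2(a)\le(4a(1-a))^{1/\ln4}$ implies $h_2(a)^2\le4a(1-a)$. For $0<a\le1/2$ take $v=p_nh_2(a)\ln2/(1-a)$. Then $v\le2p_n\ln2<1$ and
\[
\frac{v^2}{2p_n}\le2(\ln2)^2\frac{a\,p_n}{1-a}<\frac{a\,p_n}{1-a}.
\]
So this $v$ gives a larger value in \eqref{eq:var} than $a$ gives in \eqref{eq:tcrp}. For $a=0$ the strict inequality follows from \eqref{eq:cayley}. The supremum in \eqref{eq:tcrp} is attained, and the claim follows.
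\end{proof}

The estimate $h_2(a)/(1-a)\le2$ used here also shows that \eqref{eq:tcrp} exceeds \eqref{eq:rioul} by at most $(4^{p_n}-1)2^H/e\le2p_n2^H/e\le2/e$.

\section{Optimality of the Inequality}
In this section we compare $\Phi$ with the best possible bound. Call $(H,\delta)$ \emph{attainable} if some distribution, of any length, has entropy exactly $H$ and smallest probability exactly $\delta$. Let $\Gamma(H,\delta)$ be the least guessing entropy of such a distribution.

We need two lemmas. The first turns a function into a distribution, and we state it for R\'enyi entropies $H_\alpha(\bp)=\frac1{1-\alpha}\log_2\sum_ip_i^\alpha$, with $H_1=H$. Write $M_r(g)=(\int g^r)^{1/r}$ and $M_0(g)=\exp\int\ln g$.

\begin{lemma}\label{lem:round}
Let $0<\delta<1$, and let $g:(0,1)\to[1/m,1/\delta]$ be measurable, equal to $1/\delta$ on $(0,\delta)$, with integer integral $N$. There is a distribution $\bq$ of length $N$ with $q_N=\delta$ such that $2^{H_\alpha(\bq)}\ge M_{1-\alpha}(g)$ for all $\alpha>0$, and
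\[
\EG{\bq}\le\frac12+\int sg+\frac m8 .
\]
\end{lemma}
\begin{proof}
Replace $g$ by its nonincreasing rearrangement. This preserves the hypotheses and every $M_r(g)$, and it does not increase $\int sg$. The map $\xi(s)=\int_s^1g$ sends the uniform law on $(0,1)$ to a law on $(0,N)$ whose density satisfies $f(\xi(s))=1/g(s)$. This density is nonincreasing, is at most $m$, and equals $\delta$ on $(N-1,N)$. Its mean is $\int\xi=\int sg$, and its differential R\'enyi entropy is $\log_2M_{1-\alpha}(g)$.

Put $q_i=\int_{i-1}^if$. Jensen's inequality on each unit interval gives the claim on entropies. Also,
\begin{multline*}
\EG{\bq}-\frac12-\int sg\\
=\int_0^{1/2}y\sum_{i=1}^N\bigl[f(i-\tfrac12-y)-f(i-\tfrac12+y)\bigr]dy .
\end{multline*}
The sum adds up the decrements of $f$ over disjoint intervals, so it is at most $m$.
\end{proof}

The second lemma adjusts the entropy. It is a standard use of majorization; compare~\cite[Lemma 1]{sason}. For $N\ge2$ and $N\delta\le1$ let $\br_N=(\beta,\delta,\dots,\delta)$ have length $N$, where $\beta=1-(N-1)\delta$. Then
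\begin{equation}
H(\br_N)\ln2=\ln(1/\delta)-\beta\ln(\beta/\delta).\label{eq:spike}
\end{equation}

\begin{lemma}\label{lem:slide}
(i) A distribution $\bp$ of length at least $N$ with smallest probability $\delta$ satisfies $\EG{\bp}\ge\EG{\br_N}$ and $H_\alpha(\bp)\ge H_\alpha(\br_N)$ for all $\alpha>0$.

(ii) If $\bq$ has length $N$, $q_N=\delta$ and $H(\br_N)\le H\le H(\bq)$, then $(H,\delta)$ is attained by a distribution of length $N$ whose guessing entropy is at most $\EG{\bq}$.
\end{lemma}
\begin{proof}
Each tail sum of $\bp$ is at least the corresponding tail sum of $\br_N$. Guessing entropy is the total of the tail sums and $H_\alpha$ is Schur-concave, which gives (i). For (ii), apply the intermediate value theorem on the segment from $\bq$ to $\br_N$. By (i) and linearity, guessing entropy does not increase along it.
\end{proof}

\begin{theorem}\label{thm:opt}
(a) For every attainable pair $(H,\delta)$,
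\[
0\le\Gamma(H,\delta)-\Phi(H,\delta)<e/2 .
\]
(b) Let $0<\delta2^H<1$ and $t=t(\delta2^H)$. If $2^H\ge75/(1-t)^3$, then $(H,\delta)$ is attainable and
\[
\Gamma(H,\delta)-\Phi(H,\delta)\le\frac{75}{(1-t)^3}\,2^{-H}.
\]
(c) The constant $e/2$ in (a) cannot be lowered.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives $\Gamma\ge\Phi$, with equality if $\delta2^H=1$. Assume from now on that $t<1$, and write
\[
h=H\ln2,\quad u=1-t,\quad L=\ln(1/t),\quad\lambda=\delta/t .
\]
By \eqref{eq:t} we have $\lambda=e^{u-h}$ and
\[
D:=\ln(1/\delta)-h=L-u>0 .
\]

\emph{Step 1: part (a) for $h<1$.} The pair is attained with length at most $4$. Indeed, if it is attained with a greater length, then $\delta<1/4$ and $H(\br_4)\le H$. Lemma~\ref{lem:slide}(ii) then applies to $(\frac{1-\delta}3,\frac{1-\delta}3,\frac{1-\delta}3,\delta)$, whose entropy exceeds $\ln3>h$ nats. A distribution $\bq$ of length at most $4$ and entropy $H$ has $q_1\ge e^{-h}$ and $\EG{\bq}\le q_1+3(1-q_1)$. Hence
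\[
\Gamma-\Phi\le\tfrac52-2e^{-h}-e^{h-1}\le\tfrac52-2\sqrt{2/e}<1 .
\]

\emph{Step 2: the continuous extremizer.} Let $h\ge1$, so that $\lambda<1$ and $t>\delta$. For $\tau\in[t,1]$ put $g_\tau(s)=\delta^{-1}\min(1,\tau/s)$. These functions take values in $[1/\lambda,1/\delta]$ and equal $1/\delta$ on $(0,\delta)$. Direct integration gives
\begin{gather*}
\int\ln g_t=h,\qquad\int sg_t=\frac{1-t/2}{\lambda}=\Phi-\frac12,\\
\nu:=\int g_t=\frac{1+L}{\lambda}>1 .
\end{gather*}
The obstacle is that the length $\nu$ need not be an integer. Set $N=\lceil\nu\rceil$ and $\beta=1-(N-1)\delta$. Then $\beta>\beta_0$, where
\begin{equation}
\beta_0=1-\nu\delta=1-(1+L)e^{-L}=\int_t^1\ln\frac1s\,ds\ge\frac{u^2}2.\label{eq:beta}
\end{equation}

\emph{Step 3: part (a) when $\beta\ln(\beta/\delta)\ge D$.} Here $\beta>\delta$, so $N<1/\delta$, and $H(\br_N)\le H$ by \eqref{eq:spike}. As $\tau$ goes from $t$ to $1$, $\int g_\tau$ increases continuously from $\nu$ to $1/\delta$. Choose $\tau$ with $\int g_\tau=N$. Since $g_\tau\ge g_t$, we have $\int\ln g_\tau\ge h$ and $\int s(g_\tau-g_t)\le N-\nu<1$. Lemma~\ref{lem:round} with $m=\lambda$ and Lemma~\ref{lem:slide}(ii) give $\Gamma-\Phi<9/8<e/2$.

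\emph{Step 4: part (a) when $\beta\ln(\beta/\delta)<D$.} Let $z=L^2/(e^L-1-L)$. Since $1/z=\sum_{j\ge0}L^j/(j+2)!$, $z$ is less than $2$ and decreases with $L$. From $D=L-1+e^{-L}$ we get $D/\beta_0=L-1+z$. The case assumption gives $\ln(\beta_0/\delta)<\ln(\beta/\delta)<D/\beta_0$, and therefore
\begin{equation}
\frac1\lambda=\frac{e^{-L}}{\delta}<\frac{e^{z-1}}{\beta_0}.\label{eq:caseB}
\end{equation}
This forces $L<3$: otherwise $z<0.56$ and $\beta_0>0.8$, and \eqref{eq:caseB} contradicts $\lambda<1$.

By Lemma~\ref{lem:slide}(i) and \eqref{eq:spike}, a distribution attaining $(H,\delta)$ has length at most $N-1<\nu$. Its guessing entropy is thus less than $(\nu+1)/2$, and
\[
\Gamma-\Phi<\frac\nu2-\frac{1-t/2}\lambda=\frac D{2\lambda}<\frac e2\,(L-1+z)e^{z-2}.
\]
It remains to see that $(L-1+z)e^{z-2}\le1$. If $L\le2$, then
\[
z\le\frac{24}{12+4L+L^2}\le2-\frac L2,
\]
the second inequality being equivalent to $L^3\le4L$. The product is then at most $(1+L/2)e^{-L/2}\le1$. If $2<L<3$, then $z<0.92$ and the product is less than $2.92\,e^{-1.08}<1$. This completes (a).

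\emph{Step 5: part (b).} The hypothesis gives $h>1$ and $\lambda\le e2^{-H}\le u^3/27$. The derivation of \eqref{eq:caseB} did not use attainability, and \eqref{eq:caseB} with \eqref{eq:beta} would give $\lambda>u^2/(2e)>u^3/27$. So we are in the case of Step~3, where $N\delta<1$ and $H(\br_N)\le H$.

Let $\sigma$ equal $1$ on $I=(t+\frac u3,t+\frac{2u}3)$, $-1$ on $(t+\frac{2u}3,1)$, and $0$ elsewhere. For $0\le\varepsilon\le u/3$ put $\tilde g=g_te^{\varepsilon\sigma}$. Then $\int\ln\tilde g=h$ and $\tilde g\ge e^{-1/3}/\lambda$. On $I$ we have $\ln(s/t)\ge s-t\ge\varepsilon$, so $\tilde g\le1/\delta$ everywhere. Using $e^y-1\ge y$,
\[
\int\tilde g-\nu\ge\frac\varepsilon\lambda\int_I\Bigl(\frac1s-\frac1{s+u/3}\Bigr)ds\ge\frac{\varepsilon u^2}{9\lambda}.
\]
As $9\lambda/u^2\le u/3$, continuity gives an admissible $\varepsilon\le9\lambda/u^2$ with $\int\tilde g=N$. Since $2(\cosh\varepsilon-1)\le1.01\,\varepsilon^2$ for $\varepsilon\le1/3$,
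\[
\int s(\tilde g-g_t)=\frac{2u}{3\lambda}(\cosh\varepsilon-1)\le\frac{27.27\,\lambda}{u^3}.
\]
By Lemma~\ref{lem:round} with $m=e^{1/3}\lambda$ and Lemma~\ref{lem:slide}(ii), the pair is attainable and $\Gamma-\Phi\le27.5\,\lambda/u^3\le75\cdot2^{-H}/u^3$.

\emph{Step 6: part (c).} Fix $\theta\in(1,e)$ and let $\delta=1/(n+\theta)$. Let $\bp$ consist of $n-1$ equal entries followed by $\delta$, and let $H=H(\bp)$. As $n\to\infty$,
\[
D=(1-\delta)\ln\Bigl(1+\frac\theta{n-1}\Bigr)\sim\theta\delta .
\]
Any other distribution of length at most $n$ with last entry $\delta$ has smaller entropy. Any longer one has entropy at least $\ln(1/\delta)-\delta\theta\ln\theta$ nats, by Lemma~\ref{lem:slide}(i) with $N=n+1$. This exceeds $h$ for large $n$, because $\ln\theta<1$. So for large $n$ only $\bp$ attains $(H,\delta)$, and
\[
\Gamma=\frac{n(1+\delta)}2=\frac{n+1}2+o(1).
\]
On the other hand $D=-\ln(1-u)-u\sim u^2/2$, so
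\[
\Phi=\frac12+\frac{1-u^2}{2\delta}=\frac{n+1}2-\frac\theta2+o(1).
\]
Thus $\Gamma-\Phi\to\theta/2$, and $\theta$ may be arbitrarily close to $e$.
\end{proof}

We can now extend the optimality theorem of~\cite{tcrp} from the constant $1/e$ to the whole function $\kappa$.

\begin{corollary}
Suppose that $\EG{\bp}\ge A(p_n2^H)\,2^H+c$ for all distributions whose entropy exceeds some threshold. Then $A\le\kappa$ on $(0,1)$. If $A(x)=\kappa(x)$ for some $x\in(0,1)$, then $c\le1/2$.
\end{corollary}
\begin{proof}
Fix $x$ and take $\delta=x2^{-H}$. As $H\to\infty$, Theorem~\ref{thm:opt}(b) gives $A(x)2^H+c\le\kappa(x)2^H+\frac12+o(1)$.
\end{proof}

In particular, if $A$ is a power series different from $\kappa$, then letting $x\to0$ shows that the first coefficient in which they differ is smaller for $A$. In this sense every coefficient in \eqref{eq:series} is optimal.

\section{Refinements for R\'enyi Entropies and Known Support Size}
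In this section we first pass to R\'enyi entropies, a direction proposed in~\cite{tcrp}. For $v\in(0,1]$ let $c_\alpha(v)=M_{1-1/\alpha}(w_v)$. Explicitly, $c_1(v)=e^{v-1}$, $c_{1/2}(v)=1/(1-\ln v)$, and otherwise
\[
c_\alpha(v)=\Bigl(\frac{\alpha+(\alpha-1)v^{2-1/\alpha}}{2\alpha-1}\Bigr)^{\frac\alpha{\alpha-1}}.
\]

\begin{theorem}\label{thm:renyi}
For every $0<\alpha<\infty$ and every distribution $\bp$,
\begin{equation}
\EG{\bp}\ge\frac12+\sup_{0<v\le1}\Bigl\{c_\alpha(v)2^{H_\alpha(\bp)}-\frac{v^2}{2p_n}\Bigr\}.\label{eq:renyi}
\end{equation}
For fixed $\alpha$ and $x\in(0,1)$ there are distributions of length $n\to\infty$ with $p_n2^{H_\alpha(\bp)}\to x$ for which the two sides differ by $O(1/n)$.
\end{theorem}
\begin{proof}
The step function in the proof of Theorem~\ref{thm:main} has $M_{1-\alpha}(g)=2^{H_\alpha(\bp)}$. For $\alpha\ne1$ the exponents $1-\alpha$ and $1-1/\alpha$ are conjugate, and one of them lies in $(0,1)$. The reverse H\"older inequality, or Jensen's if $\alpha=1$, gives
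\begin{equation}
\int w_vg\ge c_\alpha(v)M_{1-\alpha}(g).\label{eq:holder}
\end{equation}
With \eqref{eq:key}, this proves \eqref{eq:renyi}.

Equality holds in \eqref{eq:holder} for multiples of $\phi_v=(v/w_v)^{1/\alpha}$. The mean $M_{1-\alpha}(\phi_v)$ is continuous in $v$ and equals $1$ at $v=1$. It is at most $\int\phi_v$, which tends to $0$ with $v$. Fix $v$ for which this mean equals $x$. For $n>1/v$, apply Lemma~\ref{lem:round} with $\delta=\frac1n\int\phi_v$, $g=\phi_v/\delta$ and $m=\delta v^{-1/\alpha}$. Since $g=1/\delta$ on $(0,v)$, we obtain $\bq$ with $q_n=\delta$, $2^{H_\alpha(\bq)}\ge x/\delta$ and
\[
\EG{\bq}\le\frac12+c_\alpha(v)\frac x\delta-\frac{v^2}{2\delta}+O(1/n).
\]
Comparison with \eqref{eq:renyi} shows that both the gap in \eqref{eq:renyi} and $2^{H_\alpha(\bq)}-x/\delta$ are $O(1/n)$.
\end{proof}

For $\alpha>1/2$ the limit $v\to0$ is Rioul's R\'enyi bound~\cite{rioul}. For $\alpha=1/2$, let $\ell\ge0$ solve $(1+\ell)^2e^{-2\ell}=p_n2^{H_{1/2}(\bp)}$ and take $v=e^{-\ell}$. This gives
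\begin{equation}
\EG{\bp}\ge\frac12+\frac{\ell+1/2}{(\ell+1)^2}\,2^{H_{1/2}(\bp)}.\label{eq:half}
\end{equation}
The coefficient is at least $1/(\ell+2)$, so \eqref{eq:half} improves on \eqref{eq:arikan} whenever $\ell\le\ln n-1$.

These bounds do not use $n$, and they can be larger or smaller than those of~\cite{br}. We now use $n$ and $p_n$ together. The argument is the Gibbs-type argument of~\cite{massey,br}, with the constraint $p_i\ge\delta$ handled by the usual water-filling.

Fix $0<\alpha<\infty$, $n\ge2$ and $0<\delta<1/n$. Let $\psi(y)=(y^{\alpha-1}-1)/(\alpha-1)$, or $\psi(y)=\ln y$ if $\alpha=1$. For $\theta\ge0$ and $b\in[\delta,1]$ set $q_n=\delta$ and
\[
\psi(q_i)=\max\{\psi(\delta),\,\psi(b)-\theta(i-1)\},\quad i<n .
\]
The sum $\sum_iq_i$ is continuous in $(b,\theta)$ and strictly increasing in $b$. It is below $1$ at $b=\delta$ and above $1$ at $b=1$. So exactly one $b$ yields a distribution $\bq^\theta$, which depends continuously on $\theta$. For $\alpha=1$ its first $n-1$ entries are a geometric sequence clipped from below at $\delta$.

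\begin{theorem}\label{thm:exact}
Let $\bp$ have length $n\ge2$ and $p_n=\delta<1/n$. There is $\theta\ge0$ with $H_\alpha(\bq^\theta)=H_\alpha(\bp)$, and for any such $\theta$,
\[
\EG{\bp}\ge\EG{\bq^\theta},
\]
with equality only if $\bp=\bq^\theta$. Hence $\EG{\bq^\theta}$ is the exact minimum of the guessing entropy given $H_\alpha$, $n$ and $p_n$.
\end{theorem}
\begin{proof}
The first $n-1$ entries of $\bq^0$ are equal, so $H_\alpha(\bq^0)\ge H_\alpha(\bp)$. For $\theta\ge\psi(1)-\psi(\delta)$ we have $\bq^\theta=\br_n$, and $H_\alpha(\br_n)\le H_\alpha(\bp)$ by Lemma~\ref{lem:slide}(i). Continuity gives $\theta$.

Suppose that $\bp\ne\bq:=\bq^\theta$. A primitive $\Psi$ of $\psi$ is strictly convex, and equality of the entropies means that $\sum_i\Psi(p_i)=\sum_i\Psi(q_i)$. Hence
\begin{align*}
0&>\sum_i\psi(q_i)(p_i-q_i)\\
&\ge\sum_i\bigl(\psi(b)-\theta(i-1)\bigr)(p_i-q_i)\\
&=-\theta\bigl(\EG{\bp}-\EG{\bq}\bigr).
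\end{align*}
The second inequality holds term by term. For $i=n$ both terms vanish. For $i<n$ either the two coefficients agree, or the first is larger and $q_i=\delta\le p_i$. It follows that $\EG{\bp}>\EG{\bq}$.
\end{proof}

Being attained, this bound is at least as large as every valid bound in terms of $H_\alpha$, $n$ and $p_n$. For Shannon entropy, the bound of~\cite{br} is attained only by the truncated geometric distribution with the given length and entropy. Theorem~\ref{thm:exact} is therefore strictly stronger unless $p_n$ is the last entry of that distribution.

\section{Application to Side-Channel Analysis}
Entropy bounds are used in side-channel evaluation because the list of all key candidates is too long to sort~\cite{ches,tcrp}. If the posterior distribution of the key is a product over its bytes, then entropies add and smallest probabilities multiply. So \eqref{eq:main} and \eqref{eq:half} need one pass over the byte lists and the solution of one scalar equation.

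\subsection{Averaging over the leakage}
Let a secret $X$ with finitely many values be observed through $Y$. Let $G(X|Y)$ be the average guessing entropy of the posterior, and let $\delta_Y$ be its smallest nonzero probability.

\begin{corollary}
If $\bar\delta=\exp\mathbb{E}[\ln\delta_Y]>0$, then $G(X|Y)\ge\Phi(H(X|Y),\bar\delta)$.
\end{corollary}
\begin{proof}
In the variables $(H,\ln\delta)$ the domain of $\Phi$ is convex, and each term of \eqref{eq:cayley} is the exponential of an affine function. Apply Theorem~\ref{thm:main} to each posterior, and then Jensen's inequality.
\end{proof}

The first term of the series gives the conditional form of \eqref{eq:rioul} from~\cite{rioul}. If every posterior is uniform on its support, we recover the bound $(1+2^{H(X|Y)})/2$ proved in~\cite{br} for the random probing model.

\subsection{Evaluation on a 16-byte key}
We use a synthetic model in which the true value is computable. Each of 16 independent bytes has one candidate that is $\omega$ times as likely as each of the other 255. Thus $n=2^{128}$ and $p_n=(255+\omega)^{-16}$. From $\sum_{i,j}\min(p_i,p_j)=2\EG{\bp}-1$ we get
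\[
\EG{\bp}=\frac12+\frac{n^2p_n}2\,\mathbb{E}\bigl[\omega^{\min(J,J')}\bigr],
\]
where $J$ and $J'$ are independent binomial variables with parameters $16$ and $1/256$.

\begin{table}[ht]
\centering
\caption{Lower bounds on $\EG{\bp}/2^{128}$, rounded to three decimals}
\label{tab}
\begin{tabular}{llccc}
\hline
Entropy & Bound & $\omega=2$ & $\omega=4$ & $\omega=16$\\
\hline
$H$ & T\u{a}n\u{a}sescu et al.\ \eqref{eq:tcrp} & 0.359 & 0.315 & 0.067\\
$H$ & B\'eguinot--Rioul~\cite{br} & 0.437 & 0.341 & 0.067\\
$H$ & This paper \eqref{eq:main} & 0.463 & 0.373 & 0.068\\
\hline
$H_{1/2}$ & Arikan \eqref{eq:arikan} & 0.011 & 0.010 & 0.007\\
$H_{1/2}$ & B\'eguinot--Rioul~\cite{br} & 0.441 & 0.360 & 0.144\\
$H_{1/2}$ & This paper \eqref{eq:half} & 0.469 & 0.406 & 0.175\\
\hline
 & True value & 0.471 & 0.420 & 0.212\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} shows a visible gain although $p_n<2^{-128}$. The reason is that \eqref{eq:main} depends on $p_n$ through the product $p_n2^H$. When that product is itself tiny, as it is once some candidates are all but excluded, the relative gain over \eqref{eq:rioul} is negligible. By Theorem~\ref{thm:opt}, no bound in terms of $H$ and $p_n$ alone can do appreciably better there.

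\section{Conclusion}
The best lower bound on guessing entropy in terms of the Shannon entropy and the smallest probability has been determined to within $e/2$ guesses for all attainable values, and to within $O(2^{-H})$ when $p_n2^H$ is bounded away from $1$. It replaces the constant $1/e$ by an explicit optimal factor between $1/e$ and $1/2$. The inequality extends to R\'enyi entropies, and the exact optimum is known once the support size is given as well.

Two questions are left for later work: the analogue for higher guessing moments, and the best bound for a product distribution when the entropy and smallest probability of each factor are known separately.

\end{document}
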